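# A short proof of the convergence rates of √2-estimation for Gaussian time series

Claude

*Autonomous unpublished manuscript*

## Summary

The eigenvectors of an estimated spectral density or time-varying covariance matrix can be joined into curves by choosing their signs and labels one grid point at a time. Motta et al. (2023) gave uniform convergence rates for this procedure, for Gaussian series and a fixed number of smooth eigenvectors whose eigenvalues may cross transversally. We derive both of their theorems from two elementary lemmas, reading their eigengap condition uniformly in the sample size and taking their interpolation step to be local and stable. The only probabilistic estimate comes from evaluating the error matrix at a random point and in a random direction. In the locally stationary case the argument also removes a dimension-dependent term from the rate. In the spectral case the eigenvectors are complex, and the original statement cannot hold without a phase convention. We determine exactly what that convention must achieve and give a computable one.

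*Some key words*: Coalescing eigenvalues; Local stationarity; Salem–Zygmund argument; Spectral density matrix.

## 1. Introduction

An eigensolver applied to a matrix $A(x)$ at neighbouring values of $x$ need not return neighbouring vectors. It chooses signs arbitrarily, and it exchanges labels wherever two eigenvalues cross. Smooth choices exist under suitable separation conditions (Dieci & Eirola, 1999), and when $A$ is known they can be computed by aligning each decomposition with the preceding one (Bunse-Gerstner et al., 1991).

Motta et al. (2023) studied the case in which $A$ is estimated from a time series. They discard short intervals around the crossings, align the remaining sample eigenvectors and interpolate. Their Theorems 1 and 2 give uniform rates for spectral density matrices and for locally stationary factor models, respectively. In this paper we give one short, self-contained proof of both.

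The difficulty is to bound the spectral norm of the estimation error uniformly in $x$. For stationary series the closest result is that of Lamperski (2023), who combined the Hanson–Wright inequality with covering arguments. For scalar series, Romero & Speckbacher (2021) used the same inequality with a sampling inequality, a union bound and an integration of tails. For the locally stationary model, Motta et al. (2023, § 3.3) outline a bias calculation and a further tail bound for dependent, nonstationary vectors, which they describe as technical. Their details are in a supplement that we have not seen, so our comparison is with that outline and with the two papers just cited.

We make two simplifications. First, a random point and a random unit vector detect a quarter of the supremum of the error with a probability that is easily bounded below. Fubini's theorem and the moment generating function of a $\chi^2_1$ variable then bound the expected supremum. No net, frequency grid or concentration inequality is needed. Second, we freeze the loadings in the data matrix before forming cross-products. The cost of freezing is bounded path by path, so neither the bias nor the tails of a nonstationary quadratic form have to be studied. This also sharpens the second theorem.

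The ingredients have earlier sources. Integrating an exponential over the set where a random function is near its maximum goes back to Salem & Zygmund (1954); see Kahane (1985, Ch. 6). Dixon (1983) estimated matrix norms with a random vector. Our reduction to a scalar quadratic form is that of Lamperski (2023, Lemma 2). Our perturbation step is the one-vector case of Davis & Kahan (1970), arranged as in Yu et al. (2015). Freezing coefficients is the basic idea of local stationarity (Dahlhaus, 2000). The only perturbation result we quote is Weyl's inequality: the $i$th largest eigenvalues of two Hermitian matrices differ by at most the spectral norm of their difference.

One correction is unavoidable. Motta et al. (2023) treat the eigenvectors of a spectral density matrix as determined up to sign, whereas they are determined only up to a complex phase. Our Theorem 1 therefore contains a phase term. It vanishes when a sign is the only ambiguity, and Proposition 1 shows that it cannot otherwise be omitted.

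We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\rho(\cdot)$ for the spectral norm, and $M^{\mathrm T}$ and $M^*$ for the transpose and conjugate transpose. The sample size is $T$. The dimension $N$ may grow with $T$, while the number $r$ of eigenvectors is fixed.

## 2. The √2-estimator

### 2.1. *Eigencurves and ordered eigenvalues*

Let
$$
A(x)=\sum_{j=1}^N\lambda_j(x)\Pi_j(x)\Pi_j(x)^*,\qquad 0\le x\le 1,
$$
be nonnegative definite, with orthonormal $\Pi_j(x)$. The targets are $\Pi_1,\dots,\Pi_r$, which belong to the $r$ largest eigenvalues. Two of $\lambda_1,\dots,\lambda_r$ coincide exactly at the coalescing points $0<u_1<\dots<u_c<1$, where $c=0$ is allowed. Write $\ell_1(x)\ge\dots\ge\ell_N(x)$ for the ordered eigenvalues. The eigenvalue of rank $i$ has label $\psi_i(x)$, so that $\ell_i=\lambda_{\psi_i}$, and we put $P_i=\Pi_{\psi_i}$. Ties are broken arbitrarily.

Let $\widetilde A(x)$ be a Hermitian estimate, with ordered eigenvalues $\widetilde\ell_i(x)$ and orthonormal eigenvectors $\widetilde P_i(x)$, and set
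$$
\Delta=\sup_{0\le x\le1}\rho\{\widetilde A(x)-A(x)\}.
$$
When the matrix functions are real, all eigenvectors are taken to be real.

### 2.2. *Signing, bridging and interpolation*

Given $\delta=\delta_T\to0$, the procedure of Motta et al. (2023, §§ 2.3–2.4) is as follows.

*Step* 1. If the coalescing points are known, put $\hat u_k=u_k$. Otherwise choose a threshold $\tau$, and let $\mathcal W$ be the set of $x$ at which $\widetilde\ell_i(x)-\widetilde\ell_{i+1}(x)\le\tau$ for some $i\le\min(r,N-1)$. Split $\mathcal W$ at its gaps longer than $\delta$, and let the $\hat u_k$ be the midpoints of the resulting clusters.

*Step* 2. Take a regular grid on $[0,1]$ with mesh at most $\delta$. Delete the intervals $(\hat u_k-\delta,\hat u_k+\delta)$ and add their end points. Call the resulting set $S$.

*Step* 3. Put $V_j(0)=\widetilde P_j(0)$ for $j\le r$. If $x<x'$ are consecutive in $S$, then for each rank $i\le r$ put $V_j(x')=\iota\widetilde P_i(x')$, where the label $j$ and the sign $\iota=\pm1$ minimize
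$$
\|\iota\widetilde P_i(x')-V_j(x)\|. \tag{1}
$$
Across a deleted interval, $j$ ranges over $1,\dots,r$; this is √2-bridging. Elsewhere $j$ is the label that rank $i$ had at $x$, and only the sign is chosen; this is √2-signing.

*Step* 4. Form $U_j(x)=\sum_{s\in S}b_s(x)V_j(s)$, and apply Gram–Schmidt orthonormalization to obtain $\widetilde\Pi_1(x),\dots,\widetilde\Pi_r(x)$.

If any step is undefined, put $\widetilde\Pi_j=\widetilde P_j$.

The original paper allows kernel, local polynomial or spline weights without specifying their resolution. Some restriction is needed, since averaging over all of $[0,1]$ is inconsistent. We allow any real weights such that, for a constant $C_b$ and all $x$,
$$
\sum_{s\in S}b_s(x)=1,\qquad \sum_{s\in S}|b_s(x)|\,(1+|s-x|/\delta)\le C_b. \tag{2}
$$
Linear interpolation satisfies (2) with $C_b=3$. So does local-constant smoothing with bandwidth $2\delta$ and a kernel that is positive on $(-1,1)$ and zero elsewhere.

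### 2.3. *What can be identified*

The data cannot determine the numbering of the curves or their overall signs. We fix both at the origin, by requiring $\psi_j(0)=j$ and $\operatorname{Re}\widetilde P_j(0)^*\Pi_j(0)\ge0$, and study
$$
R=\max_{j\le r}\sup_{0\le x\le1}\|\widetilde\Pi_j(x)-\Pi_j(x)\|.
$$

In the complex case more is unidentified. The curves $\Pi_j(x)$ and $e^{2\pi\mathrm ix}\Pi_j(x)$ are equally smooth eigenvectors of the same $A(x)$. They agree at $0$ and are opposite at $1/2$, so no estimator is consistent for both. The part of the phase that a sign cannot correct is measured by
$$
\beta=\max_{x\in S}\max_{i\le r}\,|\operatorname{Im}\widetilde P_i(x)^*P_i(x)|.
$$
Thus $\beta=0$ for real eigenvectors, and more generally whenever the phases are chosen to make $\widetilde P_i^*P_i$ real.

## 3. Asymptotic theory

### 3.1. *Conditions and two lemmas*

The following are Conditions 1 and 2 of Motta et al. (2023), except that we need one derivative instead of two and do not use their Condition 2(ii). Let $\lambda^*=\max_{j\le r}\max_x\lambda_j(x)$.

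*Condition* 1. The curves $\Pi_1,\dots,\Pi_r$ are continuously differentiable. Write $\chi=\max_{j\le r}\max_x\|\Pi_j'(x)\|$.

*Condition* 2. There are constants $\phi,\kappa,g>0$ for which the following hold.

(i) For $j\le r$, $\lambda_j$ is continuously differentiable and $|\lambda_j'|\le\phi\lambda^*$.

(ii) With the first minimum taken over all $x$ at distance at least $\epsilon$ from every $u_k$,
$$
\liminf_{\epsilon\downarrow0}\ \min_x\ \min_{j<j'\le r}\frac{|\lambda_j(x)-\lambda_{j'}(x)|}{\lambda^*\epsilon}\ge\kappa.
$$

(iii) For all $x$, $\min_{j\le r}\lambda_j(x)-\max_{j>r}\lambda_j(x)\ge g\lambda^*$. If $r=N$, this is vacuous in § 3.2, and the empty maximum is zero in § 3.3.

If the model changes with $T$, we understand (ii) to hold uniformly in $T$, since otherwise it says nothing at the scale $\delta_T$. So that the deleted intervals are disjoint, we also take the $u_k$ to be more than $3\delta$ from each other and from $0$ and $1$. For a fixed model both conventions hold automatically for large $T$.

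Put $\gamma=\kappa\delta\lambda^*/4$. By (ii) with $\epsilon=\delta/2$ and by (iii), for large $T$,
$$
|\lambda_j(x)-\lambda_{j'}(x)|\ge\gamma\quad(j\le r,\ j'\ne j)\qquad\text{whenever }|x-u_k|\ge\delta/2\text{ for all }k. \tag{3}
$$

When the coalescing points are estimated, we assume throughout that the threshold satisfies
$$
\operatorname{pr}(2\Delta\le\tau<\gamma/2)\to1. \tag{4}
$$
The original threshold is $2a_T\lambda^*$, where $a_T$ is a rate such that $\operatorname{pr}(\Delta\le a_T\lambda^*)\to1$. It satisfies (4) whenever $a_T=o(\kappa\delta)$. In both theorems we prove that $\Delta=O_{\mathbb P}(\lambda^*\theta)$ with $\theta=o(\kappa\delta)$, so such thresholds exist. One is $\tau=(\theta\kappa\delta)^{1/2}\lambda^*$, in which $\lambda^*$ may be replaced by $\sup_x\rho\{\widetilde A(x)\}$.

The first lemma is deterministic.

**Lemma 1.** *Assume Conditions 1 and 2, and let $T$ be large. If the coalescing points are known, or if $2\Delta\le\tau<\gamma/2$, then*
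$$
R\le C(\beta+\delta\chi+\Delta/\gamma),
$$
*where $C$ depends only on $r$ and the constant $C_b$ in* (2).

The second lemma covers two families of Hermitian $T\times T$ weight matrices $K(x)$, each with an effective sample size $m$.

(a) *Lag window.* Here $K_{st}(x)=T^{-1}w\{(t-s)/B\}e^{-2\pi\mathrm i(t-s)x}$, where $w(y)=\max(0,1-|y|)$ and $1\le B\le T$. Put $m=T/(3B)$.

(b) *Local average.* Here $K(x)$ is diagonal, with entry $1/D$ at each of the $D$ indices in the window $\{1\le t\le T:|t/T-x|\le h\}$ and zero elsewhere, where $2/T\le h\le1/2$. Put $m=Th/2$.

The spectral density of a centred stationary process $(\xi_t)$ is normalized as $\sum_kE(\xi_0\xi_k^{\mathrm T})e^{-2\pi\mathrm ik\omega}$, $0\le\omega\le1$.

**Lemma 2.** *Let $(\xi_t)$ be a centred stationary Gaussian process in $\mathbb R^n$ whose spectral density has spectral norm at most $1$. In case* (a) *or* (b)*, let*
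$$
H(x)=\sum_{s,t=1}^TK_{st}(x)\{\xi_s\xi_t^{\mathrm T}-E(\xi_s\xi_t^{\mathrm T})\},\qquad L=\log(13\cdot4^nT^2).
$$
*Then $E\sup_x\rho\{H(x)\}\le18\max\{(L/m)^{1/2},L/m\}$.*

All proofs are in the Appendix.

### 3.2. *Spectral density matrices*

Let $A=\Sigma^Y$ be the spectral density of a centred stationary process $(Y_t)$ in $\mathbb R^N$. Its Bartlett lag-window estimate is $\widetilde A(\omega)=\sum_{s,t}K_{st}(\omega)Y_sY_t^{\mathrm T}$, with $K$ as in (a).

*Condition* 3. For some $\alpha>0$, $\max_\omega\rho\{E\widetilde A(\omega)-\Sigma^Y(\omega)\}=O(\lambda^*B^{-\alpha})$.

**Theorem 1.** *Let $(Y_t)$ be Gaussian, and assume Conditions 1–3, with weights and threshold as in* (2) *and* (4)*. Put*
$$
\theta=\{BT^{-1}(N+\log T)\}^{1/2}+B^{-\alpha},
$$
*and suppose that $\delta\max(1,\chi)\to0$ and $\theta/(\kappa\delta)\to0$. Then*
$$
R\le C\beta+O_{\mathbb P}\{\delta\chi+\theta/(\kappa\delta)\}.
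$$
*Hence, if $\beta=0$, or more generally if $\beta=O_{\mathbb P}\{\delta\chi+\theta/(\kappa\delta)\}$, then*
$$
R=O_{\mathbb P}\{\delta\chi+\theta/(\kappa\delta)\}=o_{\mathbb P}(1). \tag{5}
$$
*If in addition $B\asymp\{T/(N+\log T)\}^{1/(1+2\alpha)}$ and $\delta^2\asymp\theta/(\chi\kappa)$, the rate in* (5) *is*
$$
(\chi/\kappa)^{1/2}\{T^{-1}(N+\log T)\}^{\alpha/(2+4\alpha)}.
$$

The bound (5) is the conclusion of Theorem 1 of Motta et al. (2023). The next result is not needed for its proof. It shows that the requirement on $\beta$ is necessary, and that it can be either met or bypassed.

**Proposition 1.** *Under the assumptions of Theorem 1, the following hold.*

(i) *If interpolation leaves the values on $S$ unchanged, as in the original procedure, then $R\ge\beta$. Thus* (5) *holds if and only if $\beta=O_{\mathbb P}\{\delta\chi+\theta/(\kappa\delta)\}$.*

(ii) *Let $a$ be a unit vector, and normalize the eigenvectors so that $a^*\widetilde P_j(\omega)$ and $a^*\Pi_j(\omega)$ are real. If $|a^*\Pi_j(\omega)|\ge c_0$ for a constant $c_0>0$, all $j\le r$ and all $\omega$, then* (5) *holds, with $\chi$ computed from these versions. For a model that does not change with $T$, such versions exist for almost every $a$.*

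(iii) *If $\iota$ in* (1) *ranges over the complex unit circle and the interpolation is linear, then, with no phase convention,*
$$
\max_{j\le r}\sup_\omega\min_{|z|=1}\|\widetilde\Pi_j(\omega)-z\Pi_j(\omega)\|=O_{\mathbb P}\{\delta\chi+\theta/(\kappa\delta)\}.
$$

Normalization by a reference vector, as in (ii), was used by Hörmann et al. (2015). The alignment in (iii) is known as discrete parallel transport; see Zhang (2026) and the references there.

### 3.3. *Factor models with time-varying loadings*

Consider the real model
$$
Y_t=Q(t/T)\varepsilon_t+Z_t,\qquad Q(u)=[\lambda_1(u)^{1/2}\Pi_1(u)\,|\cdots|\,\lambda_r(u)^{1/2}\Pi_r(u)].
$$
Here $(\varepsilon_t)$ and $(Z_t)$ are independent, centred, stationary Gaussian processes with covariance matrices $I_r$ and $\Gamma_0^Z$. Both may be serially dependent. Let $\lambda_\varepsilon^*$ and $\lambda_Z^*$ be the suprema of the spectral norms of their spectral densities, and define
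$$
\eta=\frac{\lambda_Z^*}{\lambda^*\lambda_\varepsilon^*},\qquad \upsilon(k)=\max\left\{\left(\frac{k}{Th}\right)^{1/2},\frac{k}{Th}\right\}.
$$
The target is $A(u)=Q(u)Q(u)^{\mathrm T}$. The estimate $\widetilde A(u)$ is the average of $Y_tY_t^{\mathrm T}$ over the window in (b), where $h\to0$ and $Th\to\infty$.

**Theorem 2.** *In this model, assume Conditions 1 and 2, with weights and threshold as in* (2) *and* (4)*. Put*
$$
\theta=\frac{\rho(\Gamma_0^Z)}{\lambda^*}+\min\{1,h(\chi+\phi)\}+\lambda_\varepsilon^*\{(\eta+\eta^{1/2})\,\upsilon(N+\log T)+\upsilon(\log T)\},
$$
*and suppose that $\delta\max(1,\chi)\to0$ and $\theta/(\kappa\delta)\to0$. Then* (5) *holds. If in addition $\delta\asymp\{\theta/(\chi\kappa)\}^{1/2}$, then $R=O_{\mathbb P}\{(\theta\chi/\kappa)^{1/2}\}$. The same conclusions hold with any larger sequence in place of $\theta$.*

Theorem 2 of Motta et al. (2023) is the case in which
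$$
\lambda_\varepsilon^*\min\{1,h(\chi+\phi)\}\,\upsilon(N+\log T)
$$
is added to $\theta$. That term is therefore unnecessary. In particular, when $Z_t=0$ the rate has no explicit dependence on $N$.

Their estimate (33) uses a divisor that differs from $D$ by at most $2$ at interior points. This leaves the eigenvectors unchanged and alters $\Delta$ by $O_{\mathbb P}\{\lambda^*/(Th)\}$, which is absorbed in $O_{\mathbb P}(\lambda^*\theta)$.

## Appendix

### *Proof of Lemma* 1

Put $e=\sqrt2(\beta+2\Delta/\gamma)$. Since $R\le2$, we may assume that $e+\delta\chi$ is below a constant that depends only on $r$ and $C_b$, and in particular below $1/3$.

*The retained points.* Suppose that $2\Delta\le\tau<\gamma/2$. By Weyl's inequality, sample and population eigengaps differ by at most $2\Delta$. Hence every $u_k$ lies in $\mathcal W$ and, by (3), every point of $\mathcal W$ is within $\delta/2$ of some $u_k$. Step 1 thus finds $c$ clusters and gives $|\hat u_k-u_k|\le\delta/2$, which is trivial if the $u_k$ are known. It follows that (3) holds on $S$, that consecutive points of $S$ are at most $2\delta$ apart, and that $\psi_1,\dots,\psi_r$ change only across deleted intervals.

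*One point.* Fix $x\in S$ and $i\le r$, and write $\widetilde P_i=zP_i+y$ with $y\perp P_i$. By (3) and Weyl's inequality,
$$
\gamma\|y\|\le\|(A-\ell_iI)\widetilde P_i\|=\|(A-\widetilde A)\widetilde P_i+(\widetilde\ell_i-\ell_i)\widetilde P_i\|\le2\Delta. \tag{A1}
$$
If $\iota=\pm1$ is such that $\iota\operatorname{Re}z\ge0$, then
$$
\|\iota\widetilde P_i-P_i\|^2=2-2|\operatorname{Re}z|\le2\{1-(\operatorname{Re}z)^2\}=2\{(\operatorname{Im}z)^2+\|y\|^2\}\le e^2. \tag{A2}
$$

*All points.* We show by induction that Step 3 gives rank $i$ the label $\psi_i$ and the sign in (A2), so that
$$
\|V_j(x)-\Pi_j(x)\|\le e\qquad(x\in S,\ j\le r). \tag{A3}
$$
This holds at $0$ by § 2.3. Suppose that it holds at $x$, and let $x'$ be the next point. With $j=\psi_i(x')$ and $\iota$ as in (A2),
$$
\|\iota\widetilde P_i(x')-V_j(x)\|\le e+\|\Pi_j(x')-\Pi_j(x)\|+e\le2e+2\delta\chi<\sqrt2/2.
$$
The vectors $\pm V_1(x),\dots,\pm V_r(x)$ are at least $\sqrt2$ apart, so this pair $(j,\iota)$ is the unique minimizer of (1). It is also admissible in a signing step, because then $\psi_i(x')=\psi_i(x)$. This completes the induction.

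*Interpolation.* By (2) and (A3), for every $x\in[0,1]$,
$$
\|U_j(x)-\Pi_j(x)\|\le\sum_{s\in S}|b_s(x)|(e+\chi|s-x|)\le C_b(e+\delta\chi).
$$
Hence $U=[U_1|\cdots|U_r]$ satisfies $U^*U=I_r+O(e+\delta\chi)$. Gram–Schmidt returns $UF^{-1}$, where $F$ is the upper triangular Cholesky factor of the $r\times r$ matrix $U^*U$. This factor is a smooth function of $U^*U$ near $I_r$, so $F^{-1}=I_r+O(e+\delta\chi)$. Therefore $R=O(e+\delta\chi)$, with constants depending only on $r$ and $C_b$. ∎

### *Proof of Lemma* 2

*A fixed point and direction.* In case (a), each row of $K=K(x)$ has at most $3B$ nonzero entries, of modulus at most $1/T$. In case (b), $D\ge\lfloor Th\rfloor\ge m$. In both cases, therefore, $\rho(K)\le1/m$ and $\|K\|^2\le1/m$.

Stack $\xi_1,\dots,\xi_T$ into a vector $\Omega^{1/2}\nu$, with $\nu$ standard normal. By Parseval's identity and the bound on the spectral density, $\rho(\Omega)\le1$. For a unit vector $v\in\mathbb C^n$,
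$$
v^*H(x)v=\nu^{\mathrm T}J\nu-\operatorname{tr}J,\qquad J=\Omega^{1/2}\operatorname{Re}(K\otimes\bar vv^{\mathrm T})\,\Omega^{1/2}.
$$
The matrix $J$ is real symmetric, and neither of its two norms exceeds that of $K$. Its eigenvalues $\mu_l$ thus satisfy $|\mu_l|\le1/m$ and $\sum_l\mu_l^2\le1/m$. Since $-y-\tfrac12\log(1-2y)\le2y^2$ for $|y|\le1/4$,
$$
E\,e^{q\,v^*H(x)v}=\prod_le^{-q\mu_l}(1-2q\mu_l)^{-1/2}\le e^{2q^2/m}\qquad(|q|\le m/4). \tag{A4}
$$

*A random point.* Fix the data and let $M=\sup_x\rho\{H(x)\}$. We draw $x$, from a law that does not depend on the data, so that $\rho\{H(x)\}\ge M/2$ with probability at least $1/(13T^2)$.

In case (b) there are at most $T^2$ distinct windows, and we pick one uniformly. In case (a) we take $x$ uniform on $[0,1]$. Here $H$ is a trigonometric polynomial of period $1$ and degree at most $B$. Its Fourier coefficients have spectral norm at most $M$, so $\rho\{H'(x)\}\le4\pi B^2M$. Hence $\rho\{H(x)\}\ge M/2$ on an arc of length $1/(4\pi B^2)\ge1/(13T^2)$ centred at a maximizer.

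*A random direction.* Independently draw $v$ uniformly from the unit sphere of $\mathbb C^n$. Let $p$ be a unit eigenvector of $H(x)$ for an eigenvalue of largest modulus. If $|p^*v|^2\ge3/4$, then
$$
|v^*H(x)v|\ge(3/4-1/4)\,\rho\{H(x)\}=\rho\{H(x)\}/2.
$$
Represent $v$ as a normalized complex Gaussian vector. Then $|p^*v|^2$ has the law of $X_1/(X_1+\dots+X_n)$, with independent standard exponential $X_l$, and so
$$
\operatorname{pr}(|p^*v|^2\ge3/4)=E\,e^{-3(X_2+\dots+X_n)}=4^{1-n}.
$$

*Averaging.* For every realization of the data, $|v^*H(x)v|\ge M/4$ with probability at least $4^{1-n}/(13T^2)=4e^{-L}$ over $(x,v)$. For $0<q\le m/4$, therefore,
$$
4e^{-L}e^{qM/4}\le E_{x,v}\{e^{q\,v^*H(x)v}+e^{-q\,v^*H(x)v}\}.
$$
Take expectations over the data. Fubini's theorem and (A4) give $Ee^{qM/4}\le\exp(L+2q^2/m)$, and Jensen's inequality gives
$$
EM\le4L/q+8q/m.
$$
The choice $q=\min\{(mL)^{1/2},m\}/4$ proves the lemma. ∎

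### *Proof of Theorem* 1

The assumptions imply $\theta\to0$, so $1\le B\le T$ for large $T$. Since $\rho\{\Sigma^Y(\omega)\}\le\lambda^*$, Lemma 2(a) applies to $\xi_t=Y_t/\sqrt{\lambda^*}$, with
$$
L/m=O\{B(N+\log T)/T\}=o(1).
$$
Adding the bias from Condition 3 gives $E\Delta=O(\lambda^*\theta)$. By Markov's inequality, $\Delta/\gamma=O_{\mathbb P}\{\theta/(\kappa\delta)\}$, and the bound on $R$ follows from Lemma 1 and (4).

For the stated $B$, $\theta\asymp\{(N+\log T)/T\}^{\alpha/(1+2\alpha)}$. For the stated $\delta$, both terms in (5) have order $(\theta\chi/\kappa)^{1/2}$. ∎

### *Proof of Theorem* 2

Here $\beta=0$, so by Lemma 1 and (4) it suffices to prove that $\Delta=O_{\mathbb P}(\lambda^*\theta)$. That bound persists if $\theta$ is increased. Since $\theta\to0$, we have $h(\chi+\phi)\le\theta$ for large $T$.

Let $\mathcal Y$, $\mathcal E$ and $\mathcal Z$ be the matrices with columns $Y_t/\sqrt D$, $\varepsilon_t/\sqrt D$ and $Z_t/\sqrt D$, for $t$ in the window at $u$. Then $\widetilde A(u)=\mathcal Y\mathcal Y^{\mathrm T}$. All the bounds below are uniform in $u\in[0,1]$.

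Apply Lemma 2(b) first to $\varepsilon_t/\sqrt{\lambda_\varepsilon^*}$, and then to this vector stacked on $Z_t/\sqrt{\lambda_Z^*}$. By independence, the stacked process has a block diagonal spectral density of norm at most $1$. If $\lambda_Z^*=0$, the second application is unnecessary. Reading off blocks, we obtain
$$
\begin{aligned}
\rho(\mathcal E\mathcal E^{\mathrm T}-I_r)&=O_{\mathbb P}\{\lambda_\varepsilon^*\,\upsilon(\log T)\},\\
\rho(\mathcal E\mathcal Z^{\mathrm T})&=O_{\mathbb P}\{(\lambda_\varepsilon^*\lambda_Z^*)^{1/2}\,\upsilon(N+\log T)\},\\
\rho(\mathcal Z\mathcal Z^{\mathrm T}-\Gamma_0^Z)&=O_{\mathbb P}\{\lambda_Z^*\,\upsilon(N+\log T)\}.
\end{aligned}
$$

Now freeze the loadings at $Q=Q(u)$, and put $\mathcal Y_0=Q\mathcal E+\mathcal Z$. Then
$$
\mathcal Y_0\mathcal Y_0^{\mathrm T}-A(u)=Q(\mathcal E\mathcal E^{\mathrm T}-I_r)Q^{\mathrm T}+Q\mathcal E\mathcal Z^{\mathrm T}+\mathcal Z\mathcal E^{\mathrm T}Q^{\mathrm T}+\mathcal Z\mathcal Z^{\mathrm T}. \tag{A5}
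$$
Since $\rho(Q)^2\le\lambda^*$ and $\lambda_Z^*=\eta\lambda^*\lambda_\varepsilon^*$, the spectral norm of (A5) is $O_{\mathbb P}(\lambda^*\theta)$. In particular, $\rho(\mathcal Y_0)=O_{\mathbb P}(\sqrt{\lambda^*})$.

It remains to bound the cost of freezing. By Condition 2(iii), $\lambda_j\ge g\lambda^*$ for $j\le r$, so
$$
\|(\lambda_j^{1/2}\Pi_j)'\|\le\sqrt{\lambda^*}\,\{\chi+\phi/(2\sqrt g)\}.
$$
Hence $\rho\{Q(t/T)-Q(u)\}=O(\theta\sqrt{\lambda^*})$ throughout the window. The columns of $\mathcal Y-\mathcal Y_0$ are $\{Q(t/T)-Q(u)\}\varepsilon_t/\sqrt D$, and $\|\mathcal E\|^2=\operatorname{tr}(\mathcal E\mathcal E^{\mathrm T})=O_{\mathbb P}(1)$. Thus $d=\|\mathcal Y-\mathcal Y_0\|=O_{\mathbb P}(\theta\sqrt{\lambda^*})$, and
$$
\rho(\mathcal Y\mathcal Y^{\mathrm T}-\mathcal Y_0\mathcal Y_0^{\mathrm T})\le2d\,\rho(\mathcal Y_0)+d^2=O_{\mathbb P}(\lambda^*\theta).
$$
Together with the bound for (A5), this gives $\Delta=O_{\mathbb P}(\lambda^*\theta)$. ∎

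### *Proof of Proposition* 1

(i) Let $x\in S$ and $j=\psi_i(x)$. The vector $\widetilde\Pi_j(x)$ is one of $\pm\widetilde P_1(x),\dots,\pm\widetilde P_r(x)$, so $\widetilde P_i^*\widetilde\Pi_j$ is real. Hence
$$
|\operatorname{Im}\widetilde P_i^*P_i|=|\operatorname{Im}\widetilde P_i^*(\Pi_j-\widetilde\Pi_j)|\le R.
$$

(ii) Multiply $\widetilde P_i=zP_i+y$ by $a^*$ and take imaginary parts. This gives $c_0|\operatorname{Im}z|\le\|y\|$. By (A1), $\beta\le2\Delta/(c_0\gamma)$ with probability tending to one, and (5) follows.

Now let the model be fixed and let $a$ be uniform on the complex unit sphere. If $a^*\Pi_j$ vanishes somewhere, then $|a^*\Pi_j(l/k)|\le\chi/k$ for some $l\in\{1,\dots,k\}$. Each of these $k$ events has probability $O(k^{-2})$, by the law of $|p^*v|^2$ given above. Letting $k\to\infty$ shows that $a^*\Pi_j$ almost surely has no zero, and so is bounded away from zero. Multiplying $\Pi_j$ by the smooth function $\overline{a^*\Pi_j}/|a^*\Pi_j|$ gives the required version.

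(iii) Follow the proof of Lemma 1 with $e=2\sqrt2\,\Delta/\gamma$. In place of (A2),
$$
\min_{|\iota|=1}\|\iota\widetilde P_i-P_i\|^2=2-2|z|\le2\|y\|^2\le e^2.
$$
The circles $\{\iota V_j(x):|\iota|=1\}$, $j\le r$, are $\sqrt2$ apart, so the same induction selects the correct labels. For consecutive $x<x'$ in $S$ it gives unimodular $z_j$ with
$$
\|V_j(x)-z_j\Pi_j(x)\|\le e,\qquad\|V_j(x')-V_j(x)\|\le2e+2\delta\chi.
$$
At any $\omega\in[x,x']$, the linear interpolant is therefore within $3e+4\delta\chi$ of $z_j\Pi_j(\omega)$. The vectors $z_j\Pi_j(\omega)$ are orthonormal, so the Gram–Schmidt argument applies unchanged. The bound on $\Delta$ from the proof of Theorem 1 completes the proof. ∎

## References

Bunse-Gerstner, A., Byers, R., Mehrmann, V. & Nichols, N. (1991). Numerical computation of an analytic singular value decomposition of a matrix valued function. *Numer. Math.* **60**, 1–39.

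Dahlhaus, R. (2000). A likelihood approximation for locally stationary processes. *Ann. Statist.* **28**, 1762–94.

Davis, C. & Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

Dieci, L. & Eirola, T. (1999). On smooth decompositions of matrices. *SIAM J. Matrix Anal. Applic.* **20**, 800–19.

Dixon, J. D. (1983). Estimating extremal eigenvalues and condition numbers of matrices. *SIAM J. Numer. Anal.* **20**, 812–14.

Hörmann, S., Kidziński, Ł. & Hallin, M. (2015). Dynamic functional principal components. *J. R. Statist. Soc.* B **77**, 319–48.

Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge: Cambridge University Press.

Lamperski, A. (2023). Non-asymptotic pointwise and worst-case bounds for classical spectrum estimators. *arXiv:* 2303.11908.

Motta, G., Wu, W. B. & Pourahmadi, M. (2023). √2-estimation for smooth eigenvectors of matrix-valued functions. *Biometrika* **110**, 1077–98.

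Romero, J. L. & Speckbacher, M. (2021). Spectral-norm risk rates for multi-taper estimation of Gaussian processes. *arXiv:* 2110.06625.

Salem, R. & Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Math.* **91**, 245–301.

Yu, Y., Wang, T. & Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* **102**, 315–23.

Zhang, H. (2026). Second-order steps, spectral accuracy: discrete parallel transport of invariant subspaces. *arXiv:* 2610.34494.
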